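# The β maps: finiteness of the outliers and a Picard theorem for integer power series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the β matrices $T_n(e^{\mathbf i\theta})-e_1e^T+vz^T$, where $v_j=\beta^{-j}$, $\beta>1$, and $z$ lists the first $n$ terms of a fixed zero-one sequence. For the sequence of all ones, the eigenvalues are known to cluster on the unit circle with at most two outliers. We ask which sequences have finitely many outliers. Eventually periodic sequences do, for every $\beta$. Any other sequence has infinitely many for all but at most $K$ values of $\beta$, where $K$ is an absolute constant, and for every $\beta$ if the sequence is recurrent.

The proof rests on a new theorem of Picard type. If a power series with integer coefficients converges in the unit disc and is not rational, then its Nevanlinna deficiencies sum to at most $K$, even when all polynomials are allowed as targets. In particular, it takes every complex value infinitely often, with at most $K$ exceptions. We obtain $K=10^{12}$, and this theorem fails for $K<11$. Finally, for every $\beta>1$, the sum of the distances of the eigenvalues from the circle stays bounded exactly when the sequence is eventually periodic.

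## 1. Introduction

Consider the Toeplitz shift $T_n(e^{\mathbf i\theta})$ with the correction $-e_1e^T+vz^T$, where $v_j=\beta^{-j}$ and $z$ is a vector of zeros and ones. Such matrices are motivated by the β map $x\mapsto\beta x\bmod 1$ [12]. Schiavoni Piazza, Meadon and Serra-Capizzano [14], following work of Verger-Gaugry [16], treated the vector of all ones. They proved strong clustering at the unit circle $S^1$, with no outliers for $\beta\ge2$ and two for $1<\beta<2$, and left general $z$ open.

Their theorem says more than strong clustering. The latter bounds the number of eigenvalues at distance greater than $\epsilon$ from $S^1$ by a constant that may depend on $\epsilon$, whereas their bound does not depend on $\epsilon$. We ask *which infinite zero-one sequences share this property*. The answer is the eventually periodic ones, apart from at most $K$ possible exceptional values of $\beta$ for each sequence. Recurrent sequences have no exceptional values.

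The outliers correspond to solutions of equations $f(w)=a(w)$ in the unit disc, where $f$ has integer coefficients and $a$ is a polynomial. The relevant earlier results on such equations, for $f$ not rational, are the following.

- By the Pólya–Carlson theorem, $S^1$ is a natural boundary for $f$. If the coefficients are bounded, $f$ is unbounded in every sector [6]. Neither fact produces solutions: $\prod_j(1-w^{2^j})$ has coefficients $\pm1$ and no zeros in the disc.
- Salem [13] showed that $f$ comes arbitrarily close to every value near $S^1$. Cantor [5] showed that $f$ has unbounded characteristic. By Frostman's theorem [11], the values taken only finitely often then form a set of logarithmic capacity zero. This is the strongest general statement we know, and it allows uncountably many exceptions.
- Nevanlinna's defect relation in the disc needs a lower bound on the growth of $f$; see [11], and [10] for recent work on deficiency sums.
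- Particular series have been handled by special arguments. For instance, Zannier [17] proved that $\sum_j w^{2^j}$ takes every value infinitely often. In the other direction, the zeros of an integer series can be prescribed freely, subject to conjugation symmetry [1].

Our main analytic result replaces "capacity zero" by "at most $K$ points", with no growth assumption. It also covers polynomial targets and deficient values, and the polynomial targets are what the matrix problem requires.

Section 2 fixes the notation and Section 3 discusses the tools. Section 4 contains the two main theorems and their proofs. Section 5 gives examples, a further characterization of periodicity valid for every $\beta$, and open problems.

## 2. Notations and Definitions

Let $\mathbb D$ be the open unit disc. "Periodic function" means $2\pi$-periodic function. We write $\langle g\rangle$ for the mean of a periodic function and $\langle g\rangle_r$ for the mean of $g$ over $|w|=r$. We put $\log^\pm x=\max(\pm\log x,0)$. Zeros and eigenvalues are counted with multiplicity.

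**Definition 2.1.** For a periodic function $g$ with Fourier coefficients $\hat g_j$, let $T_n(g)=(\hat g_{i-j})_{i,j=1}^n$. For $g$ real and continuous, put
$$\mathcal E(g)=\sum_{j\ge1}j|\hat g_j|^2,\qquad \mathcal P[g](x+\mathbf iy)=\frac1\pi\int_{\mathbb R}\frac{y\,g(t)\,dt}{(x-t)^2+y^2}\quad(y>0),$$
and $\mathcal P[g](x)=g(x)$ on the real axis.

**Definition 2.2.** Let $\beta>1$ and let $z=(z_j)_{j\ge1}$ be a zero-one sequence. The β matrix of order $n$ is
$$B_n=T_n(e^{\mathbf i\theta})-e_1e^T+v\,(z_1,\dots,z_n).$$
Here $e_1$ is the first coordinate vector, $e$ is the vector of all ones, and $v=(\beta^{-1},\dots,\beta^{-n})^T$. The *number of outliers* is
$$\operatorname{out}(z,\beta)=\sup_{\epsilon>0}\ \limsup_{n\to\infty}\ \#\{\lambda\text{ eigenvalue of }B_n:\operatorname{dist}(\lambda,S^1)>\epsilon\}.$$

**Definition 2.3.** The sequence $z$ is *recurrent* if each of its initial blocks occurs in it infinitely often. We denote by $\Omega(z)$ the set of sequences $(\omega_j)_{j\ge0}$ such that, along some $n_i\to\infty$, one has $z_{n_i-j}\to\omega_j$ for every $j$.

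The elements of $\Omega(z)$ are one-sided versions of the right limits in [3]. The set is invariant under deleting the first term.

**Definition 2.4.** Let $f=\sum f_\nu w^\nu$ be holomorphic in $\mathbb D$. Its Hankel determinants and its characteristic are
$$H_m^{(n)}=\det(f_{n+i+j})_{i,j=0}^{m-1},\qquad T(r,f)=\langle\log^+|f|\rangle_r .$$
If $T(r,f)\to\infty$, the *deficiency* of a polynomial $a$ is
$$\delta(a,f)=\liminf_{r\to1}\frac{\langle\log^-|f-a|\rangle_r}{T(r,f)}.$$

If $f-a$ has finitely many zeros, or more generally if its zeros satisfy $\sum(1-|w_i|)<\infty$, then $\langle\log|f-a|\rangle_r$ is bounded above by Jensen's formula. In that case $\delta(a,f)=1$.

## 3. Value Distribution Tools

The classical second main theorem in the disc has an error term of size $\log\frac1{1-r}$. A series with bounded coefficients satisfies $T(r,f)\le\frac12\log\frac1{1-r}+O(1)$, and its characteristic may grow arbitrarily slowly. The error term can therefore swamp the main term. No purely analytic argument can repair this, since the universal covering map of $\mathbb C\setminus\mathbb Z$ has unbounded characteristic and omits infinitely many values.

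We combine two classical ideas. Nevanlinna's is that many deficient targets force a derivative of $f$ to have a small geometric mean. That of Borel, Pólya, Salem and Cantor is that a nonzero integer Hankel determinant has modulus at least 1. Nevanlinna theory and integrality are also combined, in a different way, in [4].

The new step is Lemma 4.9, which turns a small geometric mean into a small Hankel determinant. The difficulty is that the derivative may be small only on very short arcs. We therefore integrate along a curve that moves into the disc over those arcs, and compare the result with a Toeplitz determinant.

Besides textbook complex analysis, we use four published results.

**(A)** (Cantor [5].) If $f\in\mathbb Z[[w]]$ converges in $\mathbb D$ and $T(r,f)$ is bounded, then $f$ is rational.

**(B)** (Borel; see [9, Ch. V].) If, for some $m$, we have $H_m^{(n)}=0$ for all large $n$, then $f$ is rational.

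**(C)** (Strong Szegő theorem; see [15, Ch. 6].) If $\psi$ is real, periodic and Lipschitz, then $e^{-m\langle\psi\rangle}\det T_m(e^\psi)$ is nondecreasing in $m$ and tends to $e^{\mathcal E(\psi)}$. Hence
$$\det T_m(e^\psi)\le\exp\big(m\langle\psi\rangle+\mathcal E(\psi)\big).$$

**(D)** (Hardy–Littlewood; see [8, Ch. 1].) If $h$ is bounded and holomorphic in $\mathbb D$, then the mean over $\theta$ of $\sup_{r<1}|h(re^{\mathbf i\theta})|$ is at most an absolute constant times $\langle|h|\rangle_1$.

## 4. Main Results

Throughout, $K=10^{12}$. We have not tried to optimize this constant.

**Theorem 4.1.** *Let $z$ be a zero-one sequence.*

1. *If $z$ is eventually periodic, then $\operatorname{out}(z,\beta)<\infty$ for every $\beta>1$.*
2. *If $z$ is not eventually periodic, then $\operatorname{out}(z,\beta)=\infty$ for all $\beta>1$, with at most $K$ exceptions.*
3. *If $\Omega(z)$ contains a sequence that is not eventually periodic, then $\operatorname{out}(z,\beta)=\infty$ for every $\beta>1$. This applies whenever $z$ is recurrent and not eventually periodic.*

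**Theorem 4.2.** *Let $f\in\mathbb Z[[w]]$ converge in $\mathbb D$, and suppose that $f$ is not rational. Then*
$$\sum_{a\in\mathbb C[w]}\delta(a,f)\le K.$$
*In particular, for all but at most $K$ polynomials $a$, the function $f-a$ has infinitely many zeros $w_i$ in $\mathbb D$, and $\sum(1-|w_i|)=\infty$.*

We first express the number of outliers through the limits of the characteristic polynomials. We then establish the determinant estimate, and finally prove the two theorems. Put
$$q_n(t)=\sum_{j=0}^nt^j,\qquad Z_n(w)=\sum_{j=1}^nz_jw^j,\qquad s_n=q_n(1/\beta),\qquad b_n=\beta+Z_n(1/\beta).$$
Let $Z$, $s=\beta/(\beta-1)$ and $b$ be the limits of $Z_n$, $s_n$ and $b_n$.

**Lemma 4.3.** *The polynomial $P_n(t)=(t-\beta)\det(tI-B_n)$ is given by*
$$P_n(t)=(t-b_n)q_n(t)+s_nt^nZ_n(1/t).\tag{1}$$

*Proof.* The matrix $C=T_n(e^{\mathbf i\theta})-e_1e^T$ is the companion matrix of $q_n$. For generic $t$ we thus have $\det(tI-B_n)=q_n(t)(1-\sum_jz_jx_j)$, where $(tI-C)x=v$. With $x_0=-\sum_{j=1}^nx_j$, this system reads $tx_j-x_{j-1}=\beta^{-j}$ for $1\le j\le n$. Its solution is
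$$x_j=\frac{\beta^{-j}-ct^{-j}}{t-\beta},$$
where $\sum_{j=0}^nx_j=0$ forces $c=s_nt^n/q_n(t)$. Substitution gives (1). ∎

For $\omega\in\Omega(z)$, define in $\mathbb D$
$$F(w)=\frac{1-bw}{1-w}+swZ(w),\qquad G_\omega(t)=\frac{t-b}{1-t}+s\sum_{j\ge0}\omega_jt^j.$$
We have $F(0)=1$. Also $G_\omega\not\equiv0$, because $G_\omega(0)=G_\omega'(0)=0$ would give $s(\omega_0-\omega_1)=1$, whereas $s>1$. Let $\#g$ denote the number of zeros of $g$ in $\mathbb D$.

**Lemma 4.4.** $\operatorname{out}(z,\beta)=\#F-1+\sup_{\omega\in\Omega(z)}\#G_\omega$.

*Proof.* By (1), $w^{n+1}P_n(1/w)\to F(w)$ locally uniformly in $\mathbb D$. Along any subsequence defining $\omega\in\Omega(z)$, we also have $P_n\to G_\omega$ locally uniformly. Every subsequence has a further subsequence of this kind. Now apply Hurwitz's theorem as in [14], on circles free of zeros of the limits, and let $\epsilon\to0$. The term $-1$ removes the zero $t=\beta$ of $P_n$. ∎

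**Lemma 4.5.** *If $f$ is not rational, there are infinitely many $m$ such that $H_m^{(m)}\ne0$ or $H_m^{(m+1)}\ne0$.*

*Proof.* Suppose both vanish for all $m\ge m_0$. The Desnanot–Jacobi identity
$$H_m^{(n)}H_m^{(n+2)}-\big(H_m^{(n+1)}\big)^2=H_{m+1}^{(n)}H_{m-1}^{(n+2)}$$
shows that $H_m^{(n)}=H_{m+1}^{(n)}=0$ implies $H_m^{(n+1)}=0$. By induction on $n-m$, we get $H_m^{(n)}=0$ whenever $n\ge m\ge m_0$. This contradicts (B). ∎

The next three lemmas construct the contour and the Toeplitz symbol. For a positive continuous periodic function $\mu$, put
$$I_\mu(x,y)=\frac{\mathcal P[\mu](x+\mathbf iy)}{y}=\frac1\pi\int_{\mathbb R}\frac{\mu(t)\,dt}{(x-t)^2+y^2}.$$
Level curves of this type appear in Biane's work on free convolution [2].

**Lemma 4.6.** *For every $N>0$ there is a positive periodic 1-Lipschitz function $\eta$ with*
$$N\le I_\mu(x,\eta(x))\le2N\quad(x\in\mathbb R),\qquad N\langle\eta\rangle\le\langle\mu\rangle.$$

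*Proof.* As $y$ increases, $I_\mu(x,y)$ decreases from $\infty$ to $0$ with negative derivative. So the equation $I_\mu(x,y_N(x))=N$ defines a smooth positive periodic function $y_N$. Put
$$\eta(x)=\max_\xi\big(y_{2N}(\xi)-|x-\xi|\big).$$
Then $\eta$ is 1-Lipschitz and $\eta\ge y_{2N}$, so $I_\mu(x,\eta(x))\le2N$. If the maximum is attained at $\xi$, then $y_{2N}(\xi)=\eta(x)+|x-\xi|$. Hence, for every $t$,
$$(x-t)^2+\eta(x)^2\le2\big((\xi-t)^2+y_{2N}(\xi)^2\big).$$
This gives $I_\mu(x,\eta(x))\ge N$, and therefore $\eta\le y_N$.

It remains to bound $\langle y_N\rangle$. Let
$$\Phi(\zeta)=g+\mathbf ig^*=\frac1N\Big(\langle\mu\rangle+2\sum_{j\ge1}\hat\mu_je^{\mathbf ij\zeta}\Big),$$
so that $g=\mathcal P[\mu]/N$. Let $\Gamma$ be one period of the graph of $y_N$. On $\Gamma$ we have $g=y$. By Cauchy's theorem and an integration by parts,
$$\frac{2\pi\langle\mu\rangle}N=\operatorname{Re}\int_\Gamma\Phi\,d\zeta=\int_\Gamma(g\,dx-g^*dg)=2\pi\langle y_N\rangle+\int_\Gamma g\,dg^*.$$
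By Green's formula, the last integral equals the integral of $|\Phi'|^2$ over the region above $\Gamma$. It is thus nonnegative. ∎

**Lemma 4.7.** *With $\mu,N,\eta$ as in Lemma 4.6, there is a nonnegative periodic function $\varphi$ such that*
$$\langle\varphi\rangle=\langle\mu\rangle,\qquad\operatorname{Lip}\varphi\le500N,\qquad\mathcal P[\varphi](x+\mathbf iy)\le80N(\eta(x)+y)\quad(y\ge0).$$

*Proof.* Let $\kappa_t$ be the symmetric tent function of integral 1 supported on $[t-\eta(t)/4,\,t+\eta(t)/4]$. Its height is $4/\eta(t)$ and its slopes are $\pm16/\eta(t)^2$. Put $\varphi(x)=\int_{\mathbb R}\kappa_t(x)\mu(t)\,dt$, so that $\langle\varphi\rangle=\langle\mu\rangle$.

Fix $x$ and write $h=\eta(x)$. Call $t$ *near* if $|x-t|\le\eta(t)/2$, and *far* otherwise.

For near $t$ we have $2h/3\le\eta(t)\le2h$, and so $|x-t|\le h$. The near points therefore have $\mu$-mass at most $2\pi h^2I_\mu(x,h)\le4\pi Nh^2$. Their tents add up to a function bounded by $24\pi Nh$, with Lipschitz constant at most $144\pi N$.

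For far $t$ we have $|x-t|>h/3$, and the support of $\kappa_t$ lies at distance at least $|x-t|/2$ from $x$. All far tents thus vanish on a fixed neighbourhood of $x$, which proves the Lipschitz bound. Moreover,
$$\mathcal P[\kappa_t](x+\mathbf iy)\le\frac{4y}{\pi(x-t)^2}\le\frac{40y}{\pi((x-t)^2+h^2)}.$$
So the far tents contribute at most $40y\,I_\mu(x,h)\le80Ny$ to $\mathcal P[\varphi](x+\mathbf iy)$. ∎

From now on, $A=3.2\cdot10^6$ and $\gamma=1/14000$.

**Lemma 4.8.** *Let $\mu_+,\mu_-$ be positive, continuous and periodic, and let $m\ge1$. There are a positive periodic 1-Lipschitz function $\eta$ and a real periodic Lipschitz function $\psi$ such that, for all $x\in\mathbb R$ and $y\ge0$,*
$$\mathcal P[\mu_+-\mu_-](x+\mathbf i\eta(x))+4m\eta(x)\le\mathcal P[\psi](x+\mathbf iy)+\frac{my}2,\tag{2}$$
*and*
$$\langle\psi\rangle+\frac{\mathcal E(\psi)}m\le A\langle\mu_+\rangle-\frac\gamma2\langle\mu_-\rangle.\tag{3}$$

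*Proof.* Take $\eta_+$ from Lemma 4.6 applied to $\mu_+$ with $N=m$. Take $\eta_-$ and $\varphi$ from Lemmas 4.6 and 4.7 applied to $\mu_-$ with $N=7m$. With $M=1260$, put
$$\eta=\max(\eta_+,\eta_-),\qquad\psi=Mm\,\eta_+-\gamma\varphi.$$

Since $\eta\ge\eta_+$, we have $\mathcal P[\mu_+](x+\mathbf i\eta)\le2m\eta$. Where $\eta=\eta_-$, the left side of (2) is at most $(2-7+4)m\eta_-=-m\eta_-$. Where $\eta=\eta_+$, it is at most $6m\eta_+$. In both cases it is at most $7m\eta_+(x)-m\eta_-(x)$.

Lemma 4.7 gives $\gamma\mathcal P[\varphi](x+\mathbf iy)\le m\eta_-(x)+my/4$. Hence (2) follows once we show, with $h=\eta_+(x)$, that
$$M\,\mathcal P[\eta_+](x+\mathbf iy)+y/4\ge7h.$$
This is clear for $y\ge28h$. For $y\le28h$, note that $\eta_+\ge h/2$ on $[x-h/2,x+h/2]$. Seen from $x+\mathbf iy$, this interval has harmonic measure at least $\frac2\pi\arctan\frac1{56}>\frac1{90}$. So $M\mathcal P[\eta_+](x+\mathbf iy)\ge Mh/180=7h$.

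For (3), we use that a nonnegative periodic function $g$ with Lipschitz constant $\Lambda$ satisfies $\mathcal E(g)\le\Lambda\langle g\rangle$. Indeed, Parseval's identity gives
$$4\pi\mathcal E(g)=\frac1{2\pi}\int_0^{2\pi}\!\!\int_{\mathbb R}\frac{|g(x+t)-g(x)|^2}{t^2}\,dt\,dx.$$
By symmetry we may restrict to $g(x+t)\le g(x)$ at the cost of a factor 2. There the integrand is at most $\min(\Lambda^2,g(x)^2/t^2)$, whose integral in $t$ is $4\Lambda g(x)$. This proves the claim, and so
$$\mathcal E(\psi)\le2M^2m^2\langle\eta_+\rangle+7000\gamma^2m\langle\varphi\rangle\le2M^2m\langle\mu_+\rangle+\frac\gamma2m\langle\mu_-\rangle.$$
Finally, $\langle\psi\rangle\le M\langle\mu_+\rangle-\gamma\langle\mu_-\rangle$ and $M+2M^2\le A$. ∎

**Lemma 4.9.** *Let $f$ be holomorphic in $\mathbb D$. Let $k\ge1$, $m\ge4k$, $n\in\{m,m+1\}$ and $1-1/m\le r<1$. Suppose that $\mu_\pm$ are positive, continuous and periodic, with*
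$$\log\big|m^{-k}f^{(k)}(re^{\mathbf ix})\big|\le\mu_+(x)-\mu_-(x)\qquad(x\in\mathbb R).$$
*Then, with $C_k$ depending only on $k$,*
$$\frac1m\log\big|H_m^{(n)}\big|\le A\langle\mu_+\rangle-\frac\gamma2\langle\mu_-\rangle+C_k.$$

*Proof.* Take $\eta$ and $\psi$ from Lemma 4.8, and let $\Gamma$ be one period of the graph of $\eta$. The function
$$g(\zeta)=m^{-k}(re^{\mathbf i\zeta})^kf^{(k)}(re^{\mathbf i\zeta})=m^{-k}\sum_{\nu\ge k}\frac{\nu!}{(\nu-k)!}f_\nu r^\nu e^{\mathbf i\nu\zeta}$$
is bounded in the upper half-plane. Hence $\log|g|\le\mathcal P[\mu_+-\mu_-]$ there.

For $Q(\zeta)=\sum_{\nu=m}^{3m}c_\nu e^{-\mathbf i\nu\zeta}$, put $L(Q)=\sum_\nu c_\nu r^\nu f_\nu$. The beta integral
$$\frac{(\nu-k)!}{\nu!}=\frac1{(k-1)!}\int_0^\infty(e^t-1)^{k-1}e^{-\nu t}\,dt$$
and Cauchy's theorem give
$$L(Q)=\frac{m^k}{(k-1)!}\int_0^\infty(e^t-1)^{k-1}\,\frac1{2\pi}\int_\Gamma g(\zeta)\,Q(\zeta-\mathbf it)\,d\zeta\,dt.\tag{4}$$

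Let $\Psi$ be periodic and holomorphic in the upper half-plane, with real part $\mathcal P[\psi]$. Both
$$Q(\zeta)e^{3\mathbf im\zeta+\Psi(\zeta)}\qquad\text{and}\qquad\overline{Q(\bar\zeta)}\,e^{-\mathbf im\zeta+\Psi(\zeta)}$$
are bounded holomorphic functions of $e^{\mathbf i\zeta}\in\mathbb D$, with boundary modulus $|Q|e^\psi$. Let $Q^*(x)$ be the larger of their radial maximal functions. By (D), $\langle Q^*\rangle\le C\langle|Q|e^\psi\rangle$ with $C$ absolute. For $y\ge0$ we have
$$|Q(x+\mathbf iy)|\le Q^*(x)e^{3my-\mathcal P[\psi](x+\mathbf iy)},\qquad|Q(x-\mathbf iy)|\le Q^*(x)e^{-my-\mathcal P[\psi](x+\mathbf iy)}.$$

Take $\zeta=x+\mathbf i\eta(x)$ and apply (2) with $y=|\eta(x)-t|$. We obtain
$$|g(\zeta)Q(\zeta-\mathbf it)|\le Q^*(x)\cdot\begin{cases}e^{\frac72m(\eta-t)-4m\eta},&t\le\eta,\\[2pt] e^{-\frac12m(t-\eta)-4m\eta},&t\ge\eta.\end{cases}$$
In both cases this is at most $Q^*(x)e^{-mt/2}$. On $\Gamma$ we have $|d\zeta|\le\sqrt2\,dx$. Since $m\ge4k$, we also have $(e^t-1)^{k-1}e^{-mt/2}\le t^{k-1}e^{-mt/4}$. So (4) yields
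$$|L(Q)|\le C_k'\,\langle|Q|e^\psi\rangle,\qquad C_k'=\sqrt2\,4^kC.\tag{5}$$

Give the span of $1,e^{-\mathbf i\zeta},\dots,e^{-\mathbf i(m-1)\zeta}$ the norm $\langle|p|^2e^\psi\rangle^{1/2}$. By (5) and the Cauchy–Schwarz inequality, the bilinear form $(p,q)\mapsto L(e^{-\mathbf in\zeta}pq)$ has norm at most $C_k'$. Its determinant in an orthonormal basis thus has modulus at most $(C'_k)^m$.

In the monomial basis its matrix is $(r^{n+i+j}f_{n+i+j})$, and this basis has Gram determinant $\det T_m(e^\psi)$. Therefore
$$r^{m(n+m-1)}\big|H_m^{(n)}\big|\le(C_k')^m\det T_m(e^\psi).$$
The power of $r$ is at least $(1-1/m)^{2m^2}\ge e^{-4m}$. The lemma now follows from (C) and (3). ∎

We can now prove the two theorems.

*Proof of Theorem 4.2.* Write $T(r)=T(r,f)$. By (A), $T(r)\to\infty$. Fix distinct polynomials $a_1,\dots,a_d$ and an integer $k\ge1$ larger than their degrees. Implied constants may depend on these data and on $f$, but not on $m$ or $r$. Put
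$$J_j(r)=\langle\log|f-a_j|\rangle_r,\qquad S(r)=C_0+T(r)+\sum_jJ_j(r),$$
with $C_0$ chosen so that $S(1/2)\ge1$. All the summands are nondecreasing, and $S(r)\le(d+1)T(r)+O(1)$.

By Lemma 4.5 and integrality, there are arbitrarily large $m$ for which $|H_m^{(n)}|\ge1$ with $n=m$ or $n=m+1$. Fix such an $m$.

We choose two radii by Borel's growth argument. Let $r_0=1-1/m$ and $r_{i+1}=r_i+1/(4mS(r_i)^2)$. If $S(r_{i+1})>S(r_i)+1$ held for all $i$, then $S(r_i)\ge i+1$. All the $r_i$ would then lie below $1-1/(2m)$, while $S(r_i)\to\infty$, which is impossible. Stopping at the first failure gives
$$1-\frac1m\le r<R<1,\qquad R-r=\frac1{4mS(r)^2},\qquad S(R)\le S(r)+1.\tag{6}$$

Let $u$ and $u_j^\pm$ be the Poisson integrals in $|w|<R$ of $\log^+|f|$ and $\log^\pm|f-a_j|$. Then
$$u_j^+\le u+O(1),\qquad g_j:=u_j^+-u_j^--\log|f-a_j|\ge0.$$
By (6), we have $\langle u\rangle_r=T(R)\le T(r)+1$ and $\langle g_j\rangle_r=J_j(R)-J_j(r)\le1$.

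Let $|w|=r$. On the disc of radius $(R-r)/2$ about $w$, Harnack's inequality gives
$$\log|f-a_j|\le3u_j^+(w)-\tfrac13u_j^-(w).$$
Since $f^{(k)}=(f-a_j)^{(k)}$ for every $j$, Cauchy's estimate yields
$$\log|m^{-k}f^{(k)}(w)|\le3u(w)-\tfrac13\max_ju_j^-(w)+O(1+\log S(r)).$$
So Lemma 4.9 applies on $|w|=r$ with
$$\mu_+=3u+c\,(1+\log S(r)),\qquad\mu_-=1+\tfrac13\max_ju_j^-,$$
for a suitable constant $c>0$. Here $\langle\mu_+\rangle\le3T(r)+O(\log T(r))$.

To estimate $\langle\mu_-\rangle$, note that $u_j^-\ge\log^-|f-a_j|-g_j$. For $i\ne j$, one of $|f-a_i|$ and $|f-a_j|$ is at least $|a_i-a_j|/2$. Hence
$$\sum_j\log^-|f-a_j|\le\max_j\log^-|f-a_j|+\sum_{i\ne j}\log^-\frac{|a_i-a_j|}2.$$
The last sum has bounded mean for $1/2\le r<1$. It follows that
$$\langle\mu_-\rangle\ge\tfrac13\sum_j\langle\log^-|f-a_j|\rangle_r-O(1).$$

Since $|H_m^{(n)}|\ge1$, Lemma 4.9 now gives
$$\sum_{j=1}^d\langle\log^-|f-a_j|\rangle_r\le\frac{18A}\gamma\,T(r)+O(\log T(r)).$$
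This holds along a sequence $r\to1$, and $18A/\gamma<10^{12}$. Thus $\sum_j\delta(a_j,f)\le K$. The last assertion follows from the remark after Definition 2.4. ∎

*Proof of Theorem 4.1.* We use Lemma 4.4, and the fact that a zero-one series is rational exactly when its coefficients are eventually periodic.

(1) Here $\Omega(z)$ is a finite set of periodic sequences. So $F$ and the finitely many $G_\omega$ are nonzero rational functions, and they have finitely many zeros.

(2) The integer series $f=w(1-w)Z(w)$ is not rational and does not depend on $\beta$. We have
$$\frac{(1-w)F(w)}s=f(w)-a_\beta(w),\qquad a_\beta(w)=\frac{bw-1}s.$$
The polynomials $a_\beta$ are distinct, because $a_\beta(0)=1/\beta-1$. By Theorem 4.2, $\#F=\infty$ for all but at most $K$ values of $\beta$.

(3) Fix $\beta$, and let $\omega\in\Omega(z)$ not be eventually periodic. Each shift $\omega^{(j)}=(\omega_j,\omega_{j+1},\dots)$ lies in $\Omega(z)$. With $f=(1-t)\sum_i\omega_it^i$, we have
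$$\frac{t^j(1-t)G_{\omega^{(j)}}(t)}s=f(t)-a_j(t),\qquad a_j(t)=(1-t)\sum_{i<j}\omega_it^i-\frac{t^j(t-b)}s.$$
The polynomial $a_j$ has degree exactly $j+1$, so the $a_j$ are distinct. By Theorem 4.2, $\#G_{\omega^{(j)}}=\infty$ for some $j\le K$.

Finally, let $z$ be recurrent. Choose $n_1<n_2<\cdots$ such that the block $z_1\cdots z_{n_{i+1}}$ ends with $z_1\cdots z_{n_i}$. Then $\omega_j=z_{n_i-j}$, for $j<n_i$, consistently defines an element $\omega$ of $\Omega(z)$. If $\omega_{j+p}=\omega_j$ for all $j\ge j_0$, then $z_l=z_{l+p}$ whenever $l+p\le n_i-j_0$. Letting $i\to\infty$ shows that $z$ is periodic. ∎

## 5. Examples, Concluding Remarks, Open Problems

For the sequence of all ones,
$$F(w)=\frac{(1-\beta w)\big(1-w/(\beta-1)\big)}{1-w},\qquad G_\omega(t)=\frac{t-\beta+1}{1-t},$$
and Lemma 4.4 returns the counts $0$ and $2$ of [14]. The Thue–Morse sequence, all Sturmian sequences and almost all fair coin-tossing sequences are recurrent and not eventually periodic. They have infinitely many outliers for every $\beta>1$.

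For sparse sequences, such as the indicator of the squares, Theorem 4.1 leaves up to $K$ values of $\beta$ undecided. A weighted count removes all exceptions. Let
$$D_n=\sum_{\lambda}\operatorname{dist}(\lambda,S^1),$$
where the sum runs over the eigenvalues of $B_n$.

**Theorem 5.1.** *Let $\beta>1$ and let $z$ be a zero-one sequence. If $z$ is eventually periodic, then $D_n$ is bounded. Otherwise $D_n+D_{n+1}\to\infty$.*

*Proof.* Write $\mathsf m(g)=\langle\log|g|\rangle_1$. By Jensen's formula,
$$\mathsf m(P_n)=\log\beta+\sum_\lambda\log^+|\lambda|\le\log\beta+D_n.\tag{7}$$

Suppose that $z$ has eventual period $p$. By (1), $(1-t^p)P_n$ has boundedly many nonzero coefficients, all bounded. So $\mathsf m(P_n)=O(1)$, which bounds $\prod_{|\lambda|>1}|\lambda|$ and hence $\sum_{|\lambda|>1}(|\lambda|-1)$. Jensen's formula also gives
$$\tfrac12\sum_{|\lambda|<1}(1-|\lambda|)\le\mathsf m(P_n)-\langle\log|P_n|\rangle_{1/2}.$$
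The last mean is bounded below, since every subsequence of $P_n$ has a nonzero limit point $G_\omega$. Thus $D_n$ is bounded.

For the other assertion we adapt the Wronskian proof of the Mason–Stothers theorem. Put $\ell_n=(t-b_n)/s_n$, $\ell=(t-b)/s$, and
$$E_n=\frac{(1-t)P_n}{s_n}=\ell_n\,(1-t^{n+1})+(1-t)t^nZ_n(1/t).$$
Let $U=E_{n+1}$ and $V=tE_n$. Their difference is
$$R=U-V=\ell_{n+1}-t\ell_n+(1-t)z_{n+1}+t^{n+2}(\ell_n-\ell_{n+1}).$$
The coefficients of $\ell_n-\ell_{n+1}$ are $O(\beta^{-n})$. Hence $R-(1-t)(\ell+z_{n+1})\to0$ locally uniformly in $|t|<\beta$. Also $V/t^{n+3}\to(1-t)F(1/t)/(st)$ locally uniformly in $|t|>1$. For $W=V'R-VR'$ we deduce
$$\frac{W}{nt^{n+2}}-\frac{(1-t)^2}{st}F(1/t)\,(\ell+z_{n+1})\to0$$
locally uniformly in $1<|t|<\beta$.

Fix a circle $|t|=\rho$ in this annulus on which the second term has no zeros, for either value of $z_{n+1}$. Then $W$ has $n+O(1)$ zeros inside this circle, and $\langle\log|W|\rangle_\rho=\log n+n\log\rho+O(1)$. By Jensen's formula,
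$$\mathsf m(W)\ge\log n-O(1).\tag{8}$$

Next, a nonzero polynomial $g$ of degree at most $N$ satisfies $\langle|g'/g|^{1/2}\rangle_1=O(\sqrt N)$. To see this, sum over its roots $\alpha$ on $|t|=1$:
$$\frac{tg'}g=\sum_{|\alpha|<1}\overline{(1-\bar\alpha t)^{-1}}+\sum_{|\alpha|\ge1}\big(1-(1-t/\alpha)^{-1}\big).$$
Each of $\sum(1-\bar\alpha t)^{-1}$ and $\sum(1-t/\alpha)^{-1}$ is a function $h$ with $\operatorname{Re}h\ge0$ in $\mathbb D$ and $0\le h(0)\le N$. The bound follows from $|h|^{1/2}\le\sqrt2\operatorname{Re}h^{1/2}$ and the mean value property. By concavity of the logarithm, the function $\Lambda=|U'/U|+|V'/V|+|R'/R|$ therefore satisfies
$$\langle\log\Lambda\rangle_1\le\log n+O(1).\tag{9}$$

Since $W=U'R-UR'=V'U-VU'$, we have $|W|\max(|V|,|R|)\le|UVR|\Lambda$. Divide by $|WR|$, take logarithms and average. By (7), (8) and (9),
$$\langle\log^+|V/R|\rangle_1\le\mathsf m(U)+\mathsf m(V)+O(1)\le D_n+D_{n+1}+O(1).$$
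On $S^1$ we have $R=O(1)$ and $|V|=|1-t||Z_n(\bar t)|+O(1)$. Hence
$$\langle\log^+|Z_n|\rangle_1\le D_n+D_{n+1}+O(1).$$
By subharmonicity, the lower limit of the left side is at least $T(r,Z)$ for every $r<1$. If $z$ is not eventually periodic, this lower limit is infinite by (A). ∎

**Observation 5.2.** The constant in Theorem 4.2 cannot be taken below 11. The Rogers–Ramanujan continued fraction gives the integer series
$$f(w)=w\prod_{j\ge1}(1-w^{5j})^{\left(\frac j5\right)},$$
where the exponent is the Legendre symbol. It is a nonconstant modular function of $\tau$, with $w=e^{2\pi\mathbf i\tau/5}$, so it is not rational. It satisfies the classical identity (see [7])
$$f^{-5}-11-f^5=w^{-5}\prod_{j\ge1}\Big(\frac{1-w^{5j}}{1-w^{25j}}\Big)^6 .$$
Thus $f$ omits the ten roots of $x^{10}+11x^5-1$, and it takes the value $0$ only once.

Three questions remain open. First, we know no pair $(z,\beta)$ with $z$ not eventually periodic and $\operatorname{out}(z,\beta)<\infty$, and we have not ruled one out. Second, the best constant in Theorem 4.2 lies between $11$ and $10^{12}$, and it may be smaller for series with bounded coefficients. Third, our proof uses integrality only to bound nonzero Hankel determinants from below. We do not know whether Theorem 4.2 holds for coefficients drawn from an arbitrary finite set of complex numbers.
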